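# Projection complexity of quasi-convex optimization problems under the Hölder condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subgradient methods for constrained quasi-convex optimization project onto the feasible set at every iteration. We determine how many projections are necessary when the objective satisfies the Hölder condition of order $p$ with modulus $L$ restricted to the set of minima, the feasible set is accessible only through projections, and the output must be feasible. Let $\kappa=R(L/\varepsilon)^{1/p}$, where $R$ bounds the initial distance to the minima and $\varepsilon$ is the accuracy. We construct an example showing that, in dimension $n\ge M+3\kappa^2$, every deterministic method with $M$ quasi-subgradient evaluations needs $\lceil\kappa^2\rceil-1$ projections. This is exactly the number used by the standard subgradient method, although $O(\kappa)$ projections are known to suffice for convex Lipschitz problems. Randomization changes the answer: for large $\kappa$, $n\ge\kappa^8$ and a budget of $\exp(n^{1/4})$ evaluations, the optimal order is $\kappa\min\{\kappa,\sqrt{\log n}\}$. This order is attained with only $O(\kappa^2)$ evaluations by a new method built on an extrapolated projection step. For $p\le1$, we also find the optimal orders in both settings when the classical Hölder condition holds with a second modulus $\Lambda\ge L$.

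**KEYWORDS**

Quasi-convex programming; subgradient method; Hölder condition; projection complexity; lower bound; randomized algorithm

## 1. Introduction

Quasi-convex functions arise in economics and management science whenever a ratio, such as cost per unit of output, is to be minimized; see [2]. Large problems of this kind are usually treated by first-order methods, whose cost consists of evaluating the objective and handling the constraints. The second part often dominates, since a projection onto the feasible set is itself an optimization problem.

The projected subgradient method goes back to Polyak [16] and Shor [17]. For convex Lipschitz problems it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, and its number of subgradient evaluations is optimal in high dimension [4,13]. Its number of projections is not optimal. Randomized smoothing [5] needs $O(n^{1/4}\varepsilon^{-1})$ projections in dimension $n$. Thekumparampil et al. [18] obtained $O(\varepsilon^{-1})$ projections with $O(\varepsilon^{-2})$ subgradients, deterministically and in every dimension, by means of gradient sliding [11]. Still fewer projections suffice if gradients of a constraint function are available [12,20]. Lower bounds that count projections separately have recently been given for sparse projections in convex optimization [6] and for smooth nonconvex problems [22].

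Subgradient methods for quasi-convex problems were studied by Nesterov [15], Kiwiel [9], Konnov [10] and Hu et al. [8], among others. The problem is

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex and $X$ is closed and convex. Write $X^*$ for its solution set and $f_*$ for its optimal value. Two regularity conditions are in use, namely the Hölder condition restricted to the set of minima,

$$f(x)-f_*\le L\operatorname{dist}^p(x,X^*)\quad\text{for all }x\in\mathbb R^n, \tag{2}$$

and the classical Hölder condition

$$|f(x)-f(y)|\le\Lambda\|x-y\|^p\quad\text{for all }x,y\in\mathbb R^n. \tag{3}$$

Yu et al. [21] proved an abstract convergence theorem that covers convex Lipschitz problems and quasi-convex problems satisfying (2) by a single argument. To avoid the cost of computing normal vectors to $X$, they also proposed the method

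$$y_k=P_X(x_k-v_kg_k),\qquad x_{k+1}=P_X\big(x_k+s_k(y_k-x_k)\big), \tag{4}$$

where $g_k$ is a unit quasi-subgradient. The choice $s_k=1$ gives the standard method. Hu et al. [7] derived iteration bounds in this framework. If the starting point is within distance $R$ of $X^*$, their bounds give $O(\kappa^2)$ evaluations and $O(\kappa^2)$ projections, where

$$\kappa:=R\,(L/\varepsilon)^{1/p}.$$

This paper asks how far the number of projections can be reduced under (2). We allow any method that evaluates $f$ and its quasi-subgradients at arbitrary points, accesses $X$ only through projections, and returns a feasible $\varepsilon$-optimal point. Let $M$ be the permitted number of evaluations, and let $C$ denote a constant depending only on $p$. Under (2) alone, we prove the following.

- If $\kappa>1$ and $\lceil\kappa^2\rceil\le M\le n-3\kappa^2$, the optimal number of projections for deterministic methods is exactly $\lceil\kappa^2\rceil-1$. Thus neither (4) nor any other deterministic method saves a single projection over the standard method in the worst case.
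- If $\kappa$ is large, $n\ge\kappa^8$ and $C\kappa^2\le M\le\exp(n^{1/4})$, the optimal number for randomized methods has order $\kappa\min\{\kappa,\sqrt{\log n}\}$. Deterministic methods also attain this order once $M\ge Cn\kappa^2$.

If $p\le1$ and (3) holds as well, with $\Lambda\ge L$, then for large $\kappa$ and $M\ge C\kappa^2$ the optimal orders in these two regimes become

$$\kappa\min\Big\{\kappa,\sqrt{1+\log(\Lambda/L)}\Big\}\quad\text{and}\quad\kappa\min\Big\{\kappa,\sqrt{1+\log(\Lambda/L)},\sqrt{\log n}\Big\}.$$

Counting projections therefore separates quasi-convex from convex problems, and (2) from (3), although the convergence theory of [21] treats them alike. We know of no earlier bound on the number of projections under (2) that improves on the iteration count.

All the lower bounds come from one family of examples. We use the resisting oracle of [13], the splitting of a chain between two oracles as in [1,19], and random rotations as in [19]. The new ingredient is a system of geometrically weighted inequalities, which keeps a large ball around $X^*$ inside the target sublevel set while excluding every feasible point that the method can find.

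The upper bounds come from one algorithm. It combines the extrapolation in (4) with the ideas of acceleration [14], sliding [11,18] and switching between two kinds of steps [16]. The analysis in [18] relies on the Moreau envelope of a convex function and does not apply here. We use a concave potential of the distance between a feasible point and a point of the sublevel set instead.

Section 2 fixes the computational model and collects preliminary facts. Section 3 contains the example and the lower bounds. Section 4 presents the new method and the matching upper bounds.

## 2. Notations and preliminary results

The closed Euclidean ball with center $x$ and radius $r$ is $\mathbf B(x,r)$, the unit sphere is $\mathbf S$, and $\log$ is the natural logarithm. We write $\operatorname{lev}_{\le\ell}f:=\{x:f(x)\le\ell\}$; these sets are convex when $f$ is quasi-convex. The projection $P_X$ onto a nonempty closed convex set is nonexpansive and satisfies

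$$\langle x-P_X(x),\,y-P_X(x)\rangle\le0\quad\text{for all }y\in X. \tag{5}$$

As in [8,9,21], the quasi-subdifferential of $f$ at $x$ is

$$\partial^*f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

For a continuous quasi-convex function it always contains a unit vector, by the separation theorem.

**Definition 2.1.** Let $p,L,R>0$. The class $\mathcal P(n,\infty)$ consists of the problems (1) in $\mathbb R^n$ such that $0\in X$, $X^*\cap\mathbf B(0,R)\ne\emptyset$ and (2) holds. For $p\le1$ and $L\le\Lambda<\infty$, the class $\mathcal P(n,\Lambda)$ consists of those problems in $\mathcal P(n,\infty)$ that also satisfy (3).

**Definition 2.2.** An *evaluation* at $x\in\mathbb R^n$ returns $f(x)$ and a vector $g(x)\in\partial^*f(x)\cap\mathbf S$. A *projection* at $x$ returns $P_X(x)$. An *$(M,N)$-method* is a measurable rule that knows $n,p,L,R,\Lambda,\varepsilon$, adaptively makes at most $M$ evaluations and $N$ projections whatever answers it receives, and returns a point $\hat x$. It *solves* $\mathcal P(n,\Lambda)$ if

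$$\hat x\in X\quad\text{and}\quad f(\hat x)\le f_*+\varepsilon$$

for every problem in the class and every measurable selection $g$. A randomized method must achieve this with probability at least $2/3$. The least $N$ for which a deterministic or randomized $(M,N)$-method solves the class is denoted by $N_{\rm det}(M)$ or $N_{\rm ran}(M)$, respectively.

By rescaling $x$ and $f$, these numbers depend on $L,R,\Lambda,\varepsilon$ only through $\kappa$ and $\Lambda/L$. The next lemma is [21, Lemma 2.5], stated for points that need not be feasible.

**Lemma 2.3.** *Assume (2). Let $x^*\in X^*$, $r>0$ and $f(x)>f_*+Lr^p$. Then $\langle g,x-x^*\rangle>r$ for every $g\in\partial^*f(x)\cap\mathbf S$.*

**Proof.** Choose $r'>r$ with $f(x)>f_*+L(r')^p$. By (2), $f(x^*+r'g)<f(x)$, so $\langle g,x^*+r'g-x\rangle\le0$. □

This gives the classical estimate for the standard method (cf. [9,15]), which we need with its exact constant.

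**Proposition 2.4.** *Consider a problem in $\mathcal P(n,\infty)$. Let $r:=R/\sqrt{N+1}$, $x_0:=0$ and $x_{k+1}:=P_X(x_k-rg(x_k))$. Then $\min_{0\le k\le N}f(x_k)\le f_*+Lr^p$. In particular,*

$$N_{\rm ran}(M)\le N_{\rm det}(M)\le\lceil\kappa^2\rceil-1\quad\text{whenever }M\ge\lceil\kappa^2\rceil.$$

**Proof.** Suppose the first claim fails, and take $x^*\in X^*\cap\mathbf B(0,R)$. By Lemma 2.3,

$$\|x_k-rg(x_k)-x^*\|^2<\|x_k-x^*\|^2-r^2\quad\text{for }0\le k\le N.$$

Nonexpansiveness then gives $\|x_N-rg(x_N)-x^*\|^2<R^2-(N+1)r^2=0$, which is impossible. Finding the best of $x_0,\dots,x_N$ takes $N+1$ evaluations and $N$ projections, and the second claim follows. □

We also use two standard estimates on the sphere.

**Lemma 2.5.** *Let $\xi$ be uniformly distributed on the unit sphere of $\mathbb R^m$, let $\nu$ be a unit vector, and let $0<\lambda<1$. Then*

$$\Pr(|\langle\nu,\xi\rangle|\ge\lambda)\le2\exp(-m\lambda^2/2)\quad\text{and}\quad\Pr(|\langle\nu,\xi\rangle|<\lambda)\le\lambda\sqrt m.$$

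The first is [3, Lemma 2.2]. The second is elementary for $m\le2$. For $m\ge3$ it holds because the density of $\langle\nu,\xi\rangle$ is at most $\Gamma(\frac m2)/(\sqrt\pi\,\Gamma(\frac{m-1}2))\le\sqrt{m/(2\pi)}$.

## 3. Lower bound theorem

This section constructs problems whose coordinates can only be discovered one at a time, alternately by evaluations and by projections.

**Example 3.1.** Fix an integer $N\ge0$, numbers $q\in(0,1)$ and $\gamma\in(0,1]$, and orthonormal vectors $e_1,\dots,e_{2N+2}\in\mathbb R^n$. Put

$$\tau:=\frac{q^{N+1}}{20(N+1)},\quad R_0:=\sqrt{(N+1)(1+\gamma^2)},\quad W:=\sqrt{\frac{1+q^2/\gamma^2}{1-q^2}},\quad t:=\frac{1-3q/4}{W},$$

so that $0<t<1<R_0$. Let $b_0(x):=1$ and

$$a_i(x):=\langle e_{2i+1},x\rangle,\qquad b_{i+1}(x):=\gamma^{-1}\langle e_{2i+2},x\rangle\qquad(0\le i\le N).$$

For $0\le j\le N$, define the affine functions

$$A_j:=b_j-a_j-2\tau,\qquad T_j:=-\frac q2+\sum_{i=0}^jq^{-i}(qb_i-a_i-2\tau).$$

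The function

$$\varphi(\lambda):=\min\Big\{\frac{4t\lambda}q,\ t+\frac{q^N\lambda}{2W}\Big\}$$

is strictly increasing, with $\varphi(0)=0$ and $\varphi(q/4)=t$. Set

$$h_k(x):=\max\Big\{0,\ \|x\|-R_0,\ \tfrac\gamma4A_0(x),\ \varphi(T_0(x)),\ \dots,\ \tfrac\gamma4A_k(x),\ \varphi(T_k(x))\Big\}\quad(0\le k\le N), \tag{6}$$

$$X_k:=\{x\in\mathbf B(0,R_0):a_{i-1}(x)-b_i(x)\le2\tau\text{ for }1\le i\le k\}\quad(1\le k\le N+1).$$

If $h_k(x)=0$, let $g_k(x)$ be a fixed unit vector that does not depend on the $e_i$. Otherwise take the first term attaining the maximum in (6), and let $g_k(x)$ be the normalized gradient of the corresponding function $\|\cdot\|$, $A_j$ or $T_j$. That term is a strictly increasing transform of this convex function, so $g_k(x)\in\partial^*h_k(x)$.

The example is $h:=h_N$, $g:=g_N$ and $X:=X_{N+1}$. Note that $h_k$ and $g_k$ involve only $e_1,\dots,e_{2k+1}$, and that $X_k$ involves only $e_1,\dots,e_{2k}$.

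The points that reveal nothing about the vectors after $e_j$ form the open set

$$E_j:=\{x:\|x\|>4R_0\}\cup\{x:|\langle e_i,x\rangle|<\gamma\tau\text{ for all }i>j\}.$$

**Lemma 3.2.** *Example 3.1 has the following properties.*

(i) *The function $h$ is quasi-convex, coercive and Lipschitz with constant $4q^{-N-1}$. Moreover, $0\in X$, $\min_Xh=0$, and the set $Z$ of minimizers of $h$ on $X$ satisfies $h\le\operatorname{dist}(\cdot,Z)$ on $\mathbb R^n$.*

(ii) *If $x\in E_{2k+1}$, then $h(x)=h_k(x)$ and $g(x)=g_k(x)$.*

(iii) *If $P_{X_k}(x)\in E_{2k}$, then $P_X(x)=P_{X_k}(x)$.*

(iv) *If $x\in X\cap E_{2N+1}$, then $h(x)\ge t$.*

**Proof.** (i) Every term in (6) is quasi-convex, and the second is coercive. Summing a geometric series gives

$$\|\nabla T_j\|\le q^{-j}W,\qquad\text{while}\qquad\tfrac\gamma4\|\nabla A_j\|\le\tfrac12. \tag{7}$$

Since $tW\le1$, the Lipschitz bound follows. Clearly $0\in X$.

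Let $Z':=\{x\in X:A_j(x)\le0\text{ for all }j\}$. This set contains $\sum_{i=0}^N(e_{2i+1}+\gamma e_{2i+2})$, at which all $a_i$ and $b_i$ equal one. On $Z'$ we have $b_{i+1}\ge a_i-2\tau\ge b_i-4\tau$. Hence, for $0\le i\le N$,

$$b_i\ge1-4N\tau\ge1-\frac q5,\qquad qb_i-a_i-2\tau\le-(1-q)b_i\le-(1-q)\Big(1-\frac q5\Big).$$

As $(1-q)\sum_{i=0}^jq^{-i}=q^{-j}-q$, it follows that on $Z'$

$$T_j\le-\frac q2-\Big(1-\frac q5\Big)(q^{-j}-q)\le-q^{-j}\Big(1-\frac q5-\frac q2\Big)\le-q^{-j}Wt.$$

Now let $x$ be arbitrary and $d:=\operatorname{dist}(x,Z')$. By (7), $\frac\gamma4A_j(x)\le d/2$ and $T_j(x)\le q^{-j}W(d-t)$. If $d\le t$, then $\varphi(T_j(x))\le0$. If $d>t$, then $\varphi(T_j(x))\le t+(d-t)/2$. Therefore

$$\max\Big\{\tfrac\gamma4A_j(x),\ \varphi(T_j(x))\Big\}\le\min\Big\{d,\frac{1+d}2\Big\}. \tag{8}$$

Also $\|x\|-R_0\le d$, so $0\le h(x)\le d$. Since $h>0$ on $X\setminus Z'$, we have $Z=Z'$, and (i) is proved.

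(ii) It suffices to show that no term with index $j>k$ attains the maximum defining $h(x)$. If $\|x\|>4R_0$, then (8) bounds these terms by $(1+\|x\|+R_0)/2<\|x\|-R_0$. Otherwise $|a_j(x)|<\tau$ and $|b_j(x)|<\tau$ for all $j>k$, and so $A_j(x)<0$ and $T_j(x)<T_k(x)$.

(iii) The point $y:=P_{X_k}(x)$ has norm at most $R_0$. Thus $y\in E_{2k}$ gives $a_{i-1}(y)-b_i(y)<2\tau$ for all $i>k$. Hence $y\in X\subseteq X_k$, and $y=P_X(x)$.

(iv) Here $b_{N+1}(x)<\tau$, so $a_N(x)<3\tau$. Regrouping the sum defining $T_N$, we obtain at $x$

$$T_N=\frac q2+\sum_{i=1}^Nq^{1-i}(b_i-a_{i-1})-q^{-N}a_N-2\tau\sum_{i=0}^Nq^{-i}\ge\frac q2-(4N+5)\tau q^{-N}\ge\frac q4.$$

Consequently $h(x)\ge\varphi(q/4)=t$. □

**Theorem 3.3.** *There are absolute constants $c>0$ and $\kappa_0\ge2$ for which the following statements hold.*

(i) *Let $\Lambda=\infty$, $\kappa>1$ and $n\ge M+3\kappa^2$. Then*

$$N_{\rm det}(M)\ge\lceil\kappa^2\rceil-1,$$

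*with equality if $M\ge\lceil\kappa^2\rceil$. The same holds for $N_{\rm ran}(M)$ when $n$ is sufficiently large in terms of $\kappa$ and $M$.*

(ii) *Let $\kappa\ge\kappa_0$ and $n\ge M+3\kappa^2$. Then*

$$N_{\rm det}(M)\ge c\,\kappa\min\Big\{\kappa,\sqrt{1+\log(\Lambda/L)}\Big\}.$$

(iii) *Let $\kappa\ge\kappa_0$, $n\ge\kappa^8$ and $M\le\exp(n^{1/4})$. Then*

$$N_{\rm ran}(M)\ge c\,\kappa\min\Big\{\kappa,\sqrt{1+\log(\Lambda/L)},\sqrt{\log n}\Big\}.$$

**Proof.** All three parts are derived from one claim.

**(A)** Suppose that $\theta\in(0,1]$ and the parameters of Example 3.1 satisfy

$$\theta t\kappa>R_0\quad\text{and}\quad4\theta q^{-N-1}\le\Lambda/L. \tag{9}$$

Then $N_{\rm det}(M)>N$ if $n\ge M+3N+3$. Moreover, $N_{\rm ran}(M)>N$ if $n\ge2N+2$ and

$$4(N+1)(M+N+1)\exp\Big(-\frac{(n-2N-1)\gamma^2\tau^2}{32R_0^2}\Big)\le\frac12. \tag{10}$$

To prove (A), rescale so that $L=1$, $R=R_0$ and $\varepsilon=(R_0/\kappa)^p$. Take $f:=(\theta h)^p$, with the selection $g$ and the set $X$ of Example 3.1. By Lemma 3.2(i), this problem belongs to $\mathcal P(n,\infty)$ and $f_*=0$. If $\Lambda<\infty$, then $p\le1$ and (3) holds with modulus $(4\theta q^{-N-1})^p\le\Lambda^p\le\Lambda$. By Lemma 3.2(iv) and (9), every point of $E_{2N+1}$ is infeasible or has value greater than $\varepsilon$.

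Given an $(M,N)$-method, define its *truncated run* as follows. The $k$th projection is answered using $X_k$. An evaluation made after exactly $k$ projections is answered using $(\theta h_k)^p$ and $g_k$. We record the following points, each with a rank:

- the answer to the $k$th projection, with rank $2k$;
- each point evaluated after exactly $k$ projections, with rank $2k+1$;
- the output, with rank $2N+1$.

At most $M+N+1$ points are recorded. Those of rank at most $j$ are determined by $e_1,\dots,e_j$ and the random seed of the method, if it has one.

Call the truncated run *good* if every recorded point of rank $j$ lies in $E_j$, for every $j$. By Lemma 3.2(ii)–(iii) and induction on the queries, a good truncated run coincides with the actual run on $(f,X)$. Its output lies in $E_{2N+1}$, so the method fails.

For a deterministic method, choose $e_1,e_2,\dots$ successively, with $e_i$ orthogonal to its predecessors and to all recorded points of rank less than $i$. This imposes at most $M+3N+2$ linear conditions on $e_i$, so it is possible when $n\ge M+3N+3$. The resulting run is good.

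For a randomized method, choose the orthonormal system uniformly at random, independently of the seed. Conditionally on the seed and $e_1,\dots,e_j$, each $e_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension $n-j\ge n-2N-1$. By Lemma 2.5, a recorded point of rank $j$ lies outside $E_j$ with conditional probability at most

$$2(2N+2)\exp\Big(-\frac{(n-2N-1)\gamma^2\tau^2}{2(4R_0)^2}\Big).$$

By (10), the run is good with probability at least $1/2$. Hence, for some fixed orthonormal system, the method fails with probability at least $1/2$. This proves (A).

(i) Take $N:=\lceil\kappa^2\rceil-2$, $\theta:=1$ and $q:=\gamma^2$. As $\gamma\to0$, we have $t\to1$ and $R_0\to\sqrt{N+1}<\kappa$. Thus (9) holds for some $\gamma$ depending only on $\kappa$. Since $3N+3<3\kappa^2$, and (10) holds for large $n$, (A) gives both lower bounds. Equality follows from Proposition 2.4.

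(ii) Let $\kappa\ge2^{14}$, and let $\sigma$ be any number with

$$1\le\sigma\le\min\{\kappa^2,\ 1+\log(\Lambda/L)\}. \tag{11}$$

Choose

$$N+1:=\lfloor2^{-14}\kappa\sqrt\sigma\rfloor,\qquad q:=\exp\Big(-\frac\sigma{N+1}\Big),\qquad\gamma:=1,\qquad\theta:=\frac1{11}.$$

Then $4\theta q^{-N-1}=\frac4{11}\exp(\sigma)\le\Lambda/L$. The inequality $1-\exp(-\lambda)\ge\frac12\min\{1,\lambda\}$ for $\lambda\ge0$ gives

$$t^2\ge\frac{1-q^2}{32}\ge\frac1{64}\min\Big\{1,\frac\sigma{N+1}\Big\}.$$

Since $R_0^2=2(N+1)$ and $\sigma\le\kappa^2$,

$$\frac{\theta^2t^2\kappa^2}{R_0^2}\ge\frac1{15488}\min\Big\{\frac{\kappa^2}{N+1},\frac{\kappa^2\sigma}{(N+1)^2}\Big\}\ge\frac{2^{14}}{15488}>1.$$

Thus (9) holds, and (A) yields $N_{\rm det}(M)\ge N+1\ge2^{-15}\kappa\sqrt\sigma$. Taking the largest $\sigma$ allowed by (11) proves (ii).

(iii) Use the same parameters with $\sigma:=\min\{\kappa^2,\,1+\log(\Lambda/L),\,\frac1{16}\log n\}$, which satisfies (11). Then $q^{2N+2}\ge n^{-1/8}$, $N+1\le n^{1/8}\sqrt{\log n}$ and $n-2N-1\ge n/2$. The absolute value of the exponent in (10) is therefore

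$$\frac{(n-2N-1)\,q^{2N+2}}{25600\,(N+1)^3}\ge\frac{n^{1/2}}{51200\,(\log n)^{3/2}}.$$

The logarithm of the factor in front of the exponential is $O(n^{1/4})$. Since $n\ge\kappa_0^8$, condition (10) holds when $\kappa_0$ is a sufficiently large absolute constant. Now (A) gives $N_{\rm ran}(M)\ge2^{-15}\kappa\sqrt\sigma$, which proves (iii). □

**Remark 1.** (i) In these examples $f_*=0$, $f$ is coercive and $X$ is compact. The bounds therefore persist under the coercivity assumption of [21, Theorem 4.2(ii)], and when $f_*$ is known, as in the dynamic stepsize rule. They also persist if each projection returns the whole normal cone at the projected point, because $X$ and $X_k$ coincide on the open set $E_{2k}$. Hence they cover conditional subgradient methods as well.

(ii) Let $p=1$ and let $f$ be convex. Then (2) forces $f$ to be $L$-Lipschitz, since a subgradient of norm greater than $L$ would make $f$ grow too fast along a ray. For compact $X$, the method of [18] then needs only $O(\kappa)$ projections. Theorem 3.3(i) shows that no deterministic, dimension-free saving of this kind is possible for quasi-convex functions under the same hypothesis.

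## 4. A subgradient method with few projections

We now show that the bounds of Theorem 3.3(ii)–(iii) are attained up to constants. The method below accesses the objective through a *test*, which either accepts a point or rejects it and returns a unit vector. Three tests, all based on quasi-subgradients, are specified in section 4.2.

The method keeps a search point $u$, a convex combination $x$ of accepted points, and a feasible point $y$. Its aim is to bring $x$ and $y$ within distance $\delta$. Each projection produces a target $z$, which is then reused for many tests.

**Algorithm 4.1.** Given $R\ge\rho\ge\delta>0$, put

$$\sigma:=1+\log\Big(1+\frac\rho\delta\Big),\qquad\alpha:=\frac{R\rho}{\sqrt\sigma},\qquad\beta(d):=\max\Big\{\frac\alpha{d+\rho},\sqrt\alpha\Big\}. \tag{12}$$

*Step 0.* Set $u:=0$. While the test rejects $u$ with a vector $g$, replace $u$ by $u-\rho g$. Then set $x:=u$ and $y:=0$.

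*Step 1.* Let $d:=\|x-y\|$. If $d\le\delta$, stop. Otherwise set $\bar x:=x$, $s:=1+\beta(d)/d$, $\mu:=1$ and

$$\bar y:=P_X\Big(\bar x+\frac{u-\bar x}s\Big),\qquad z:=\bar x+s(\bar y-\bar x). \tag{13}$$

*Step 2.* Let $\eta:=\rho/\max\{\|z-u\|,2\rho\}$, and test $w:=u+\eta(z-u)$. If $w$ is rejected with a vector $g$, replace $u$ by $u-\rho g$. If $w$ is accepted, update

$$u\leftarrow w,\quad x\leftarrow(1-\eta)x+\eta\Big(\bar x+\frac{w-\bar x}s\Big),\quad y\leftarrow(1-\eta)y+\eta\bar y,\quad\mu\leftarrow(1-\eta)\mu.$$

If $\mu\le1/2$, go to Step 1. Otherwise repeat Step 2.

Formula (13) is the extrapolation in (4), with $(u-\bar x)/s$ in place of $-v_kg_k$ and without the second projection. In [21] the parameter $s_k$ has a finite limit, whereas here $s$ grows as $d$ shrinks.

### 4.1. *Convergence analysis*

A *cycle* consists of one execution of (13) and the tests that follow it until the return to Step 1. The quantities $d$, $s$, $\bar x$, $\bar y$ and $z$ are fixed during a cycle. We require only the following property of the test.

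**(V)** There is $x^*\in X\cap\mathbf B(0,R)$ such that $\langle g,w-x^*\rangle\ge2\rho$ whenever a point $w$ is rejected with the vector $g$.

The next lemma is the basic inequality of the method.

**Lemma 4.1.** *Assume $0\in X$ and (V). Consider a cycle that starts with $D:=\|u-x^*\|^2$ and $d=\|x-y\|$. Write $\beta:=\beta(d)$, and define, for the current values of $u,x,y$,*

$$G:=D-\|u-x^*\|^2+\frac{2\beta^2}d\big(d-\|x-y\|\big).$$

*Then $G\ge0$ throughout the cycle, $G\ge(m-1)\rho^2/8$ after $m$ of its tests, and $G\ge\alpha/8$ at its end.*

**Proof.** The point $y$ is always feasible, being a convex combination of $0$ and projections. We first show that

$$\|z-x^*\|^2\le D+\beta^2. \tag{14}$$

Take $u$ and $y$ at the start of the cycle, and put

$$y^*:=\Big(1-\frac1s\Big)y+\frac1sx^*\in X,\qquad z^*:=\bar x+s(y^*-\bar x)=x^*+(s-1)(y-\bar x).$$

Then $\|z^*-x^*\|=\beta$. Applying (5) to $\bar y$ and $y^*$ and multiplying by $s^2$ gives $\langle u-z,z^*-z\rangle\le0$. Hence

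$$D\ge\|z-x^*\|^2+\|u-z\|^2+2\langle u-z,z^*-x^*\rangle\ge\|z-x^*\|^2-\beta^2,$$

which is (14).

Initially $G=0$. Suppose that a test rejects $w$. Since $\|w-u\|\le\rho$, (V) gives $\langle g,u-x^*\rangle\ge\rho$, and so

$$\|u-\rho g-x^*\|^2\le\|u-x^*\|^2-\rho^2. \tag{15}$$

Thus a rejection increases $G$ by at least $\rho^2$.

Suppose that a test accepts $w$, and mark the updated quantities by $+$. Let $r:=\|w-z\|=(1-\eta)\|u-z\|$. The definition of $\eta$ gives $\|u-z\|=r+\min\{r,\rho\}$. By (14),

$$\begin{aligned}\|w-x^*\|^2&=(1-\eta)\|u-x^*\|^2+\eta\|z-x^*\|^2-\eta(1-\eta)\|u-z\|^2\\&\le(1-\eta)\|u-x^*\|^2+\eta\big(D+\beta^2-r^2-r\min\{r,\rho\}\big).\end{aligned}$$

Since $\bar x+(w-\bar x)/s-\bar y=(w-z)/s$, we also have

$$\|x^+-y^+\|\le(1-\eta)\|x-y\|+\eta r/s.$$

Combining these estimates with $sd=\beta+d$ yields

$$G^+\ge(1-\eta)G+\eta H,\qquad H:=(\beta-r)^2+r\Big(\min\{r,\rho\}+\frac{2\beta d}{\beta+d}\Big). \tag{16}$$

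We claim that $H\ge\alpha/4$. If $r\le\beta/2$, then $H\ge\beta^2/4\ge\alpha/4$. If $r>\beta/2$, use $2\beta d/(\beta+d)\ge\min\{\beta,d\}$ to obtain

$$H\ge\frac\beta2\min\Big\{\frac\beta2,\ \rho+d\Big\}\ge\frac\beta4\min\{\sqrt\alpha,\ \rho+d\}=\frac\alpha4.$$

By induction, $G\ge(1-\mu)\alpha/4$ throughout the cycle. This proves the first and third assertions.

Finally, an acceptance with $\eta=1/2$ ends the cycle. Any other acceptance has $r>\rho$, and so $\eta H\ge\eta r\rho=(1-\eta)\rho^2\ge\rho^2/2$. By (15) and (16), the ratio $G/\mu$ never decreases, and it increases by at least $\rho^2/2$ at every test except possibly the last one of the cycle. Since $\mu>1/4$ at all times, the second assertion follows. □

**Theorem 4.2.** *Assume $0\in X$, (V) and $\sigma\le(R/\rho)^2$. Then Algorithm 4.1 stops after at most*

$$115\,(R/\rho)^2\ \text{ tests}\qquad\text{and}\qquad57\,(R/\rho)\sqrt\sigma\ \text{ projections}. \tag{17}$$

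*Whether or not (V) holds, if the algorithm stops, then $y\in X$, $x$ is a convex combination of accepted points, and $\|x-y\|\le\delta$.*

**Proof.** The last statement follows from the updates, because $s\ge1$. Inequality (15) also applies in Step 0. That step therefore uses at most $(R/\rho)^2+1$ tests, and it ends with $\|u-x^*\|\le R$ and $\|x-y\|\le2R$.

Observe the algorithm at any moment when $K\ge1$ cycles have begun. Let $D_k$ and $d_k>\delta$ be the starting values of cycle $k$, and let $G_k$ be its latest value of $G$. Define

$$\Psi(d):=\int_\delta^d\frac{2\beta(\lambda)^2}\lambda\,\mathrm d\lambda\qquad(d\ge\delta).$$

This function is nonnegative, increasing and concave. For $k<K$, concavity gives

$$G_k=D_k-D_{k+1}+\Psi'(d_k)(d_k-d_{k+1})\le D_k-D_{k+1}+\Psi(d_k)-\Psi(d_{k+1}).$$

Also $G_K\le D_K+2\beta(d_K)^2$. The assumption on $\sigma$ means that $\alpha\ge\rho^2$, so $\beta(\cdot)\le\alpha/\rho=R/\sqrt\sigma$. Summing, we get

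$$\sum_{k=1}^KG_k\le R^2+\Psi(2R)+\frac{2R^2}\sigma. \tag{18}$$

Next, $\beta(\lambda)^2\le\alpha+\alpha^2/(\rho(\lambda+\rho))$, and so

$$\Psi(2R)\le2\alpha\log\frac{2R}\delta+\frac{2\alpha^2}{\rho^2}\log\Big(1+\frac\rho\delta\Big)=2\alpha\log\frac{2R}\delta+\frac{2R^2(\sigma-1)}\sigma.$$

Since $\log(2R/\delta)\le R/\rho+\sigma$, the first term on the right is at most $2R^2/\sqrt\sigma+2R\rho\sqrt\sigma\le4R^2$. Hence (18) gives $\sum_kG_k\le7R^2$.

By Lemma 4.1, $(K-1)\alpha/8\le7R^2$, so $K\le57(R/\rho)\sqrt\sigma$. The same lemma bounds the number of tests in these cycles by $56(R/\rho)^2+K\le113(R/\rho)^2$. Adding the tests of Step 0 gives (17). These bounds hold at every moment, so the algorithm stops. □

### 4.2. *Application to quasi-convex optimization*

Given a level $\ell$ and a finite set $\Xi\subseteq\mathbf B(0,\rho)$, we test $w$ by evaluating $f$ at the points of $w+\Xi$. We accept $w$ if all the values are at most $\ell$. Otherwise we reject it and return the quasi-subgradient at a point whose value exceeds $\ell$. By Lemma 2.3,

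$$\ell\ge f_*+L(3\rho)^p\quad\Longrightarrow\quad\text{(V) holds, with any }x^*\in X^*\cap\mathbf B(0,R). \tag{19}$$

Three choices of $\Xi$ give the three bounds below. None of them requires knowledge of $f_*$.

**Theorem 4.3.** *There is a constant $C\ge2$, depending only on $p$, such that the following bounds hold for all $\kappa\ge2$ and $n\ge1$.*

(i) *If $p\le1$ and $\Lambda<\infty$, then $N_{\rm det}(C\kappa^2)\le C\kappa\sqrt{1+\log(\Lambda/L)}$.*

(ii) *For the class $\mathcal P(n,\infty)$, $N_{\rm det}(Cn\kappa^2)\le C\kappa\sqrt{1+\log n}$.*

(iii) *For the class $\mathcal P(n,\infty)$, $N_{\rm ran}(C\kappa^2)\le C\kappa\sqrt{\log(n\kappa)}$.*

**Proof.** Put $C_0:=3\cdot4^{1/p}/(1-(3/4)^{1/p})$ and $Q:=115C_0^2\kappa^2$. We use the following tests and tolerances.

| Case | $\Xi$ | $\rho/\delta$ |
|---|---|---|
| (i) | $\{0\}$ | $(\Lambda/L)^{1/p}$ |
| (ii) | $\pm\rho$ times the $n$ coordinate vectors | $\sqrt n$ |
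| (iii) | $\{\pm\rho\xi\}$, with $\xi$ uniform on $\mathbf S$ and drawn anew for each test | $3Q\sqrt n$ |

In each case the ratio $\rho/\delta$ determines $\sigma$ by (12). It suffices to solve the problem with $O(|\Xi|\kappa^2)$ evaluations and $O(\kappa\sqrt\sigma)$ projections. If $\sigma>\kappa^2$, Proposition 2.4 does so. Assume therefore that $\sigma\le\kappa^2$.

*The method.* By Proposition 2.4, $\lceil\sigma\rceil$ evaluations and fewer than $\sigma$ projections produce $y^0\in X$ with

$$f(y^0)-f_*\le\Delta_0:=L(R/\sqrt\sigma)^p.$$

Let $\Delta_j:=(3/4)^j\Delta_0$. For $j=0,1,\dots$, as long as $\Delta_j>\varepsilon$, run Algorithm 4.1 with

$$\rho_j:=\frac13\Big(\frac{\Delta_j}{4L}\Big)^{1/p},\qquad\ell_j:=f(y^j)-\frac{\Delta_j}2,$$

and with $\delta_j$ given by the table. If it stops within the budget (17), let $y^{j+1}$ be its final point $y$. Otherwise interrupt it and set $y^{j+1}:=y^j$. Return the last point obtained.

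*Cost.* The numbers $R/\rho_j$ lie between $\sqrt\sigma$ and $3\cdot4^{1/p}\kappa$, and they increase by the factor $(4/3)^{1/p}$. Hence $\sum_jR/\rho_j\le C_0\kappa$. All the runs together use at most $Q$ tests and $57C_0\kappa\sqrt\sigma$ projections. Each run needs one further evaluation, for $f(y^j)$. Since $\sigma\le\kappa\sqrt\sigma\le\kappa^2$, the total cost is as required.

*Accuracy of a run that stops.* We show that every such run returns a point $y$ with

$$f(y)\le\ell_j+\Delta_j/4. \tag{20}$$

In case (iii), this will hold for all runs simultaneously with probability at least $2/3$.

In case (i), quasi-convexity gives $f(x)\le\ell_j$. By (3), $f(y)\le\ell_j+\Lambda\delta_j^p=\ell_j+L\rho_j^p$, which implies (20).

In the other two cases it suffices to prove that

$$\mathbf B(w,\delta_j)\subseteq\operatorname{lev}_{\le\ell_j}f\quad\text{for every accepted point }w. \tag{21}$$

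Indeed, this inclusion passes to the convex combination $x$, and then $f(y)\le\ell_j$. In case (ii), (21) holds because the convex hull of $\Xi$ contains $\mathbf B(0,\rho_j/\sqrt n)$.

In case (iii), suppose that a tested point $w$ violates the inclusion in (21). By separation, there is a unit vector $\nu$ with $\langle\nu,v-w\rangle<\delta_j$ for all $v\in\operatorname{lev}_{\le\ell_j}f$. Acceptance of $w$ then requires $|\langle\nu,\xi\rangle|<\delta_j/\rho_j$. By Lemma 2.5, this has probability at most $1/(3Q)$, conditionally on the past. There are at most $Q$ tests, so (21) holds in all runs with probability at least $2/3$.

*Accuracy of the output.* Assume (20), and suppose inductively that $f(y^j)-f_*\le\Delta_j$. If run $j$ stops within its budget, then

$$f(y^{j+1})\le f(y^j)-\Delta_j/4\le f_*+\Delta_{j+1}.$$

If it is interrupted, then (V) fails by Theorem 4.2. By (19), $\ell_j<f_*+\Delta_j/4$, that is, $f(y^j)-f_*<\Delta_{j+1}$. In both cases $f(y^{j+1})-f_*\le\Delta_{j+1}$. The output is therefore feasible and $\varepsilon$-optimal. □

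Proposition 2.4 and Theorems 3.3 and 4.3 together give the orders announced in section 1. Here $\asymp$ denotes equality up to factors depending only on $p$.

**Corollary 4.4.** *Let $\kappa\ge\kappa_0$ and $M\ge C\kappa^2$, and consider the class $\mathcal P(n,\Lambda)$, where $\Lambda=\infty$ is allowed.*

(i) *If $n\ge M+3\kappa^2$, then*

$$N_{\rm det}(M)\asymp\kappa\min\Big\{\kappa,\sqrt{1+\log(\Lambda/L)}\Big\}.$$

(ii) *If $n\ge\kappa^8$ and $M\le\exp(n^{1/4})$, then*

$$N_{\rm ran}(M)\asymp\kappa\min\Big\{\kappa,\sqrt{1+\log(\Lambda/L)},\sqrt{\log n}\Big\}.$$

*If in addition $M\ge Cn\kappa^2$, then $N_{\rm det}(M)$ has this order too.*

For instance, assume only (2), let $\kappa$ be large and $n=\lceil\kappa^8\rceil$, and allow $C\kappa^2$ evaluations. Deterministic methods then need exactly $\lceil\kappa^2\rceil-1$ projections, while randomized methods need $\Theta(\kappa\sqrt{\log\kappa})$.

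## 5. Conclusion

We have determined how far the projection cost of the subgradient methods in [21] can be reduced in high dimension, when the output must be feasible and the constraints are accessed only through projections. Under the restricted Hölder condition, the standard method is exactly optimal among deterministic methods that make at most $n-3\kappa^2$ evaluations. Random probing lowers the cost to $O(\kappa\sqrt{\log(n\kappa)})$ projections, and a classical Hölder modulus $\Lambda$ lowers it to $O(\kappa\sqrt{1+\log(\Lambda/L)})$. Both reductions keep the number of evaluations at $O(\kappa^2)$, and both logarithmic factors are necessary in the ranges of Corollary 4.4.

Two ranges remain unsettled. For deterministic methods, we do not know how the complexity falls as the number of evaluations grows from about $n$ to about $n\kappa^2$. For randomized methods, our lower bound does not cover dimensions below $\kappa^8$.

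## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems 28*, 2015.

[2] M. Avriel, W. E. Diewert, S. Schaible, and I. Zang. *Generalized Concavity*. Plenum Press, New York, 1988.

[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

[4] Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*, 160:321–351, 2016.

[5] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2):674–701, 2012.

[6] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[7] Y. Hu, J. Li, and C. K. W. Yu. Convergence rates of subgradient methods for quasi-convex optimization problems. arXiv:1910.10879, 2019.

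[8] Y. Hu, X. Yang, and C.-K. Sim. Inexact subgradient methods for quasi-convex optimization problems. *European Journal of Operational Research*, 240(2):315–327, 2015.

[9] K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90:1–25, 2001.

[10] I. V. Konnov. On convergence properties of a subgradient method. *Optimization Methods and Software*, 18(1):53–62, 2003.

[11] G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159:201–235, 2016.

[12] M. Mahdavi, T. Yang, R. Jin, S. Zhu, and J. Yi. Stochastic gradient descent with only one projection. In *Advances in Neural Information Processing Systems 25*, 2012.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[14] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

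[15] Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon*, 29:519–531, 1984.

[16] B. T. Polyak. A general method for solving extremum problems. *Soviet Mathematics Doklady*, 8:593–597, 1967.

[17] N. Z. Shor. *Minimization Methods for Non-differentiable Functions*. Springer-Verlag, New York, 1985.

[18] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2010.01848.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.

[20] T. Yang, Q. Lin, and L. Zhang. A richer theory of convex constrained optimization with reduced projections and improved rates. arXiv:1608.03487, 2016.

[21] C. K. W. Yu, Y. Hu, X. Yang, and S. K. Choy. Abstract convergence theorem for quasi-convex optimization problems with applications. *Optimization*, 68(7):1289–1304, 2019.

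[22] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
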